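# ASYMPTOTIC NORMALITY OF SUPREMA OF AVERAGES AND OTHER SYMMETRIC SUBADDITIVE STATISTICS

Claude

*Autonomous unpublished manuscript*

Let $Z_n$ be a symmetric statistic of an i.i.d. sample which is subadditive under the union of samples, such as $Z_n=\sup_\theta\sum_{i\le n}y(X_i,\theta)$. Assume that the change caused by one more observation is uniformly square integrable. We show that if $\gamma=\lim \mathbf EZ_n/n$ is differentiable in the sampling distribution $P$, then

$$n^{-1/2}(Z_n-\mathbf EZ_n)$$

has a normal limit, possibly degenerate, as $n\to\infty$ through a set of density one. No uniform law of large numbers, entropy bound or rate for the bias is assumed. Differentiability is necessary and sufficient for a linear expansion that is stable under perturbations of $P$, and it holds almost surely after a random perturbation of $P$. For suprema of averages the omitted sample sizes satisfy $\sum 1/n<\infty$, and this is sharp even for bounded criteria satisfying Wald's conditions. For optimal partitions into groups of bounded size and cost, no sample sizes are omitted.

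*Key words and phrases.* Central limit theorem, subadditivity, M-estimators, dominance, discrete approximation, exceptional sample sizes, bin packing.

## 1. Introduction.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a standard Borel space $\mathscr X$. We write $Pf=\int f\,dP$, and $\|f\|$ is the norm of $L^2(P)$. For a standard Borel space $\Theta$ and a Borel function $y:\mathscr X\times\Theta\to\mathbf R$, put $S_n(\theta)=n^{-1}\sum_{i\le n}y(X_i,\theta)$ and $Z_n=n\sup_\theta S_n(\theta)$. This paper is about the distribution of $Z_n$ when $S_n$ need not converge uniformly. We always impose on $y$ the following second moment conditions:

$$H=\sup_\theta y^+(\cdot,\theta)\text{ is finite},\qquad PH^2<\infty,\qquad \{y^-(\cdot,\theta)^2\}_{\theta\in\Theta}\text{ is uniformly integrable}. \tag{1}$$

The first order theory does not need uniform convergence. By Perlman (1972), with probability 1,

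$$\lim_n\sup_\theta S_n(\theta)=\gamma,\qquad\text{where }\ \gamma=\lim_n \mathbf EZ_n/n. \tag{2}$$

Zaman (1991) evaluated $\gamma$ by truncated expectations for criteria that admit a discrete approximation, including those of Wald (1949). Talagrand (1987) evaluated the limiting discrepancy of classes that are not Glivenko–Cantelli.

The second order theory has needed much more. The delta method of Shapiro (1991) starts from a functional central limit theorem. Gaussian approximations such as those of Chernozhukov, Chetverikov and Kato (2014) and Chernozhukov, Chetverikov, Kato and Koike (2026) restrict the entropy or the number of functions. The work closest to ours is that of del Barrio and Loubes (2019) and del Barrio, González-Sanz and Loubes (2024) on optimal transport. They center at the mean, as we do, and apply the Efron–Stein inequality. Their argument uses convergence of the maximizing function in $L^2(P)$. Such convergence can fail even under Wald's conditions.

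Our main result rests on two structural properties of the supremum: it is symmetric in the observations, and it satisfies

$$Z(x_1,\dots,x_{m+n})\le Z(x_1,\dots,x_m)+Z(x_{m+1},\dots,x_{m+n}). \tag{3}$$

Consider any statistic with these properties whose increments are uniformly square integrable. Suppose that $\gamma$, computed under $(1+th)P$, is differentiable at $t=0$ for every bounded $h$ with $Ph=0$. We show that there is then a function $g\in L^2(P)$ such that

$$Z_n-\mathbf EZ_n=\sum_{i=1}^n\big(g(X_i)-\gamma\big)+o(\sqrt n)\quad\text{in }L^2, \tag{4}$$

as $n\to\infty$ through a set of density one. Thus smoothness of the first order limit implies a central limit theorem. Since $\gamma$ is convex in $P$, the smoothness is itself typical: each statistic has it at almost every distribution, in the sense of Theorem 3.

The restriction on $n$ cannot be removed. For suprema, (4) holds outside a set $E$ with $\sum_{n\in E}1/n<\infty$. There is a bounded criterion satisfying Wald's conditions for which normality fails along every subsequence of the cubes, but there is no such criterion for the squares. Theorem 7 gives the exact boundary. For partition problems with bounded group size and cost, (4) holds along all integers. These problems include packing boxes with sides bounded below, in any dimension. Limit laws for one-dimensional bin packing were found by Rhee and Talagrand (1989).

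When differentiability fails, we show that a form of Zaman's discrete approximation still holds. Along the same sample sizes, $Z_n$ is within $\varepsilon\sqrt n$ in $L^2$ of a function of the cell counts of a fixed finite partition of $\mathscr X$.

Several ideas come from earlier work. Kingman (1968) showed that a subadditive process dominates an additive process with the same growth rate, and our $g$ is a version of this minorant. Central limit theorems for subadditive processes are known when the remainder is small. Ishitani (1977) assumes, among other things, that $\mathbf EZ_n-n\gamma=o(\sqrt n)$; see also Mathieu and Sisto (2020). We assume nothing about this bias. Martingales built from the cost of adding a point were used by Kesten and Lee (1996) and Penrose and Yukich (2001), who rely on stabilization of that cost. Here a substitute for stabilization is derived from (3).

## 2. Supporting functions and regular sample sizes.

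A *sample* is a finite sequence $\mathbf x$ of points of $\mathscr X$. From now on $Z$ is a real function of samples which vanishes on the empty sample, is universally measurable on each $\mathscr X^n$, is invariant under permutations and satisfies (3). Put $Z_n=Z(X_1,\dots,X_n)$ and $D_{\mathbf x}(x)=Z(\mathbf x,x)-Z(\mathbf x)$. We assume throughout that the functions $D_{\mathbf x}^2$ are uniformly integrable; that is,

$$\omega(M)=\sup_{\mathbf x}\big\|(|D_{\mathbf x}|-M)^+\big\|\to0\qquad\text{as }M\to\infty. \tag{5}$$

For a supremum, (1) implies (5). Indeed, if $\theta$ comes within 1 of the supremum for $\mathbf x$, then $y(\cdot,\theta)-1\le D_{\mathbf x}\le H$.

Let $L=\omega(0)<\infty$. The $L^2$ distance between $Z_m$ and $Z_n$ is at most $L|m-n|$. The sequence $z_n=\mathbf EZ_n$ is subadditive, so $\gamma=\lim z_n/n=\inf z_n/n$ exists, and $|\gamma|\le L$. The bias $r_n=z_n-n\gamma$ is nonnegative, subadditive and $o(n)$, and $|r_{n+1}-r_n|\le2L$.

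For $g\in L^2(P)$ define the excess

$$\xi(g,\mathbf x)=\sum_jg(x_j)-Z(\mathbf x).$$

We call $g$ a *minorant* if $\xi(g,\cdot)\le0$ almost everywhere with respect to $P^l$, for every $l$. A minorant satisfies $Pg\le\gamma$. We call it a *supporting function* if $Pg=\gamma$. The supporting functions form a convex set $K$.

**LEMMA 1.** *Every $g\in K$ satisfies $\|(|g|-M)^+\|\le2\omega(M)$ for all $M\ge0$.*

PROOF. The case $l=1$ of the definition gives $\|(g-M)^+\|\le\omega(M)$.

For the negative part, let $0\le w\le1$ with $Pw>0$, and delete each $X_i$ independently with probability $w(X_i)$. The value of $Z$ on the remaining points has mean at least $nP((1-w)g)$. Given which indices were deleted and the remaining points, the deleted points are i.i.d. with law $wP/Pw$. Restoring them one at a time gives

$$z_n\ge nP((1-w)g)+n\inf_{\mathbf x}P(wD_{\mathbf x}).$$

Dividing by $n$ and taking the limit yields $P(wg)\ge\inf_{\mathbf x}P(wD_{\mathbf x})$. By homogeneity this holds for every bounded $w\ge0$. With $w=\min((-g-M)^+,R)$ we obtain

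$$\|w\|^2\le P\big(w(-g-M)\big)\le\sup_{\mathbf x}P\big(w(-D_{\mathbf x}-M)\big)\le\|w\|\,\omega(M).$$

Now let $R\to\infty$. □

The next lemma shows that nearly supporting functions cannot oscillate. It is analogous to the principle that weak convergence to an extreme point is strong [Visintin (1984)].

**LEMMA 2.** *Suppose the functions $g_n^2$ are uniformly integrable, $Pg_n\to\gamma$, and $\xi(g_n,\cdot)^+\to0$ in $P^l$-probability for every $l$. Then a subsequence of $g_n$ converges in $L^2(P)$ to an element of $K$.*

PROOF. Pass to a subsequence along which $g_n\to g$ and $s_n=\operatorname{sign}(g_n-g)\to s$, both weakly in $L^2(P)$. Put

$$h_n=\tfrac14\big(s_n-s-P(s_n-s)\big).$$

Then $|h_n|\le1$, $Ph_n=0$ and $h_n\to0$ weakly. Hence

$$P(g_nh_n)=P\big((g_n-g)h_n\big)+o(1)=\tfrac14P|g_n-g|+o(1).$$

Fix $l$. The probability densities $w_n(\mathbf x)=\prod_{j\le l}(1+h_n(x_j))$ are bounded by $2^l$. Testing against products shows that they converge weakly to 1 in $L^2(P^l)$. Also $\xi(g_n,\cdot)^+\to0$ in $L^1(P^l)$, because this sequence is bounded in $L^2(P^l)$. Therefore

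$$o(1)\ge\int\xi(g_n,\cdot)\,w_n\,dP^l=l\gamma+\frac l4P|g_n-g|-z_l+o(1).$$

Thus $\limsup_nP|g_n-g|\le4r_l/l$. Letting $l\to\infty$ gives convergence in $L^1$, and uniform integrability gives convergence in $L^2$. The limit is a minorant with mean $\gamma$. □

We now specify the sample sizes to be used. Put

$$b=b_n=\lfloor\sqrt n\rfloor,\qquad \delta_n=\gamma-\frac{z_{n+b}-z_n}{b}=\frac{r_n-r_{n+b}}b.$$

An increasing sequence of integers is *regular* if $\delta_n\to0$ along it. Subadditivity gives $\delta_n\ge-r_b/b$, so $\delta_n^-\to0$ along all integers.

**LEMMA 3.** *There is a regular sequence of density one.*

PROOF. Let $\rho_b=b^{-1}\sum_{0\le j<b}r_{b^2+j}\ge0$. Telescoping gives

$$\sum_{b^2\le n<(b+1)^2}\delta_n=\rho_b-\frac1b\sum_{0\le j<b}r_{(b+1)^2+j}\le\rho_b-\rho_{b+1}+2L.$$

So $\sum_{n<B^2}\delta_n\le\rho_1+2LB$. Since $\delta_n^-\to0$, the Cesàro means of $|\delta_n|$ tend to zero. It follows that $\delta_n\to0$ along a set of density one. □

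## 3. Asymptotic normality.

We can now state the main result.

**THEOREM 1.** *Let $Z$ be symmetric and subadditive and satisfy (5). Then $K$ is nonempty and compact in $L^2(P)$. Along every regular sequence, and for every $f\in L^2(P)$, all limit points of*

$$\frac1n\operatorname{Var}\Big(Z_n-\sum_{i\le n}f(X_i)\Big) \tag{6}$$

*lie between $\min_{g\in K}\operatorname{Var}_P(g-f)$ and $\max_{g\in K}\operatorname{Var}_P(g-f)$.*

*In particular, if $K=\{g\}$, then along every regular sequence (4) holds and*

$$n^{-1/2}(Z_n-\mathbf EZ_n)\to\mathscr N(0,\operatorname{Var}_Pg)\quad\text{in law}.$$

PROOF. Let $n\to\infty$ along a regular sequence. Let $k=k_n$ be the largest factorial not exceeding $\sqrt{\log n}$. Every fixed integer eventually divides $k$, and $m^k/n\to0$ for every fixed $m$.

We first move $n$ slightly. Define

$$e(N)=\frac{z_k+z_{N-k}-z_N}k=\frac{r_k+r_{N-k}-r_N}k\ge0.$$

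Then

$$\sum_{N=n+k}^{n+b}e(N)\le\frac{b\,r_k}k+\frac1k\sum_{0\le j<k}(r_{n+j}-r_{n+b-j})=\frac{b\,r_k}k+b\delta_n+O(k)=o(b).$$

Choose $\alpha_n\to0$ with $\alpha_nb\ge1$ such that the sum on the left is at most $\alpha_n^2b$. One of its first $\lceil\alpha_nb\rceil$ terms is at most $\alpha_n$. This gives $N=N_n$ such that

$$0\le N-n=o(\sqrt n),\qquad e(N)\to0. \tag{7}$$

Replacing $n$ by $N$ changes $Z_n-\sum_{i\le n}f(X_i)$ by $o(\sqrt n)$ in $L^2$. It is therefore enough to work with $N$.

Let $\mathscr F_i=\sigma(X_1,\dots,X_i)$ and $M_i=\mathbf E(Z_N\mid\mathscr F_i)$. For $0\le i<N$, let $\bar D_i(x)$ be the conditional expectation of $D_{\mathbf x}(x)$ given $\mathscr F_i$, where $\mathbf x$ is the sample $X_1,\dots,X_N$ with $X_{i+1}$ omitted. Put $g_i=\gamma+\bar D_i-P\bar D_i$. This is an $\mathscr F_i$-measurable random function, and

$$M_{i+1}-M_i=g_i(X_{i+1})-\gamma.$$

By Jensen's inequality, $g_i$ belongs to the nonrandom set

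$$\mathscr G=\big\{\gamma+u-Pu:\ \|(|u|-M)^+\|\le\omega(M)\text{ for all }M\ge0\big\},$$

whose members have uniformly integrable squares.

The following lemma shows that the single function $g_i$ is almost a minorant on the whole block $\mathbf T_i=(X_{i+1},\dots,X_{i+k})$.

**LEMMA 4.** *For $0\le i\le N-k$ there are random variables $R_i$, and $\mathscr F_i$-measurable random variables $\eta_i\ge0$, such that*

$$\xi(g_i,\mathbf T_i)\le k\eta_i+R_i,\qquad \mathbf E\eta_i=e(N),\qquad\sum_{i=0}^{N-k}\mathbf ER_i^2\le k^2L^2. \tag{8}$$

PROOF. Let $v_i=\mathbf E(M_{i+1}-M_i)^2\le L^2$, and put

$$R_i=\sum_{j=1}^k\big(g_i(X_{i+j})-\gamma\big)-(M_{i+k}-M_i).$$

By the symmetry of $Z$,

$$\mathbf E(M_{i+k}-M_i\mid\mathscr F_i,X_{i+j})=g_i(X_{i+j})-\gamma,\qquad1\le j\le k.$$

These $k$ variables are orthogonal, and each has second moment $v_i$. Hence $\mathbf ER_i^2=\sum_{0\le j<k}(v_{i+j}-v_i)$. For fixed $j$, the sum of $v_{i+j}-v_i$ over $i$ telescopes to at most $jL^2$. This proves the last assertion.

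Let $M_i'$ be the conditional expectation, given $\mathscr F_i$, of the value of $Z$ on the $N-k$ observations outside $\mathbf T_i$. Conditioning (3) on $\mathscr F_{i+k}$ gives $M_{i+k}\le Z(\mathbf T_i)+M_i'$. Conditioning again on $\mathscr F_i$ shows that

$$\eta_i=(z_k+M_i'-M_i)/k$$

is nonnegative. Its mean is $e(N)$. Finally,

$$\xi(g_i,\mathbf T_i)=k\gamma+R_i+M_{i+k}-M_i-Z(\mathbf T_i)\le k\gamma-z_k+k\eta_i+R_i,$$

and $k\gamma\le z_k$. □

We return to the theorem. Call $g\in\mathscr G$ *$m$-good* if $P^l(\xi(g,\cdot)>1/m)<1/m$ for all $l\le m$. Fix $l\le m$, and take $n$ so large that $l$ divides $k$. Let $B_i\in\mathscr F_i$ be the event that $P^l(\xi(g_i,\cdot)>1/m)\ge1/m$.

Cut $\mathbf T_i$ into $k/l$ pieces of length $l$. On $B_i$, the conditional probability given $\mathscr F_i$ that every piece has excess above $1/m$ is at least $m^{-k}$. The excess is superadditive by (3), so in that case $\xi(g_i,\mathbf T_i)>k/m^2$. If also $\eta_i\le1/(2m^2)$, then (8) forces $R_i>k/(2m^2)$. The inequalities of Markov and Chebyshev now give

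$$\mathbf P(B_i)\le2m^2e(N)+4m^{k+4}k^{-2}\,\mathbf ER_i^2.$$

By (7) and (8),

$$\frac1N\sum_{i=0}^{N-k}\mathbf P(B_i)\le2m^2e(N)+\frac{4m^{k+4}L^2}N\to0.$$

Sum over $l\le m$ and use $k/N\to0$. For each $m$, the expected proportion of indices $i<N$ for which $g_i$ is not $m$-good tends to zero.

In particular, $m$-good functions exist for every $m$. Lemma 2 shows that $K$ is nonempty, and that the distance $d(g,K)$ in $L^2(P)$ tends to zero uniformly over $m$-good $g$ as $m\to\infty$. Lemmas 1 and 2 show that $K$ is compact. Since $\mathscr G$ is bounded, we conclude that

$$\frac1N\sum_{i<N}\mathbf E\,d(g_i,K)^2\to0. \tag{9}$$

Orthogonality of martingale differences gives

$$\operatorname{Var}\Big(Z_N-\sum_{i\le N}f(X_i)\Big)=\sum_{i<N}\mathbf E\operatorname{Var}_P(g_i-f).$$

The map $g\mapsto\operatorname{Var}_P(g-f)$ is Lipschitz on bounded subsets of $L^2(P)$, so (9) yields the bounds on (6). If $K=\{g\}$, the choice $f=g$ gives (4). The ordinary central limit theorem completes the proof. □

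## 4. Uniqueness of the supporting function.

A *direction* is a Borel function $h$ with $Ph=0$ and $|h|\le1/2$. Put $P_h=(1+h)P$. Condition (5) holds under $P_h$, uniformly in $h$, and $P_h$ has the same minorants as $P$. We write $\gamma(Q)$ and $K(Q)$ to show the dependence on the law. Theorem 1 gives

$$\gamma(P_h)=\max\{P_hg:\ g\text{ is a minorant}\}, \tag{10}$$

and $K(P_h)$ is the set of maximizers. In particular, $\gamma(P_h)$ is convex in $h$.

Let $V(Q,f)$ be the supremum of the limit points of (6), computed under $Q$, over all sequences that are regular for $Q$. It measures the error of the linear expansion based on $f$.

**THEOREM 2.** *The following are equivalent.*

(a) *$K(P)$ has exactly one element.*

(b) *For every direction $h$, the function $t\mapsto\gamma(P_{th})$ is differentiable at $0$.*

(c) *There is $f\in L^2(P)$ such that $V(P_{th},f)\to0$ as $t\to0$, for every direction $h$.*

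PROOF. Assume (b) and let $g\in K(P)$. By (10), the line $t\mapsto\gamma+tP(hg)$ supports $\gamma(P_{th})$ at $0$. Thus $P(hg)$ is determined for every direction $h$. Since also $Pg=\gamma$, the function $g$ is determined. This is (a).

Assume $K(P)=\{g\}$, and choose any $g_t\in K(P_{th})$. By Lemma 1, the functions $g_t^2$ are uniformly integrable under $P$. We have $Pg_t\le\gamma$ and $P_{th}g_t\ge P_{th}g$, so $Pg_t\to\gamma$. Lemma 2 gives $g_t\to g$ in $L^2(P)$. The choice of $g_t$ was arbitrary, so the upper bound of Theorem 1 gives (c) with $f=g$.

Assume (c). By Lemma 3 and the lower bound of Theorem 1, there are $g_t\in K(P_{th})$ with $\operatorname{Var}_P(g_t-f)\to0$. The number $P(hg_t)$ is the slope of a supporting line at $t$ of the convex function $t\mapsto\gamma(P_{th})$. It tends to $P(hf)$ as $t\to0$ from either side. This gives (b). □

REMARK. If the supporting function is constant, then (10) gives $\gamma(P_h)\ge\gamma(P)$ for all directions $h$. The normal limit is therefore nondegenerate whenever some direction lowers $\gamma$.

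Next choose directions $h_1,h_2,\dots$ with $\sum_j\sup|h_j|\le1/2$ whose linear span is dense in $\{f\in L^2(P):Pf=0\}$. The sum $\sum_j\sup|h_j|$ may be as small as we please. For $\mathbf t\in[-1,1]^{\mathbf N}$, put $Q_{\mathbf t}=(1+\sum_jt_jh_j)P$.

**THEOREM 3.** *Let $Z$ be symmetric and subadditive and satisfy (5). For almost every $\mathbf t$, with respect to the product of uniform distributions, $K(Q_{\mathbf t})$ has exactly one element. Under each such $Q_{\mathbf t}$, (4) and the central limit theorem hold along a set of integers of density one.*

PROOF. The function $\Gamma(\mathbf t)=\gamma(Q_{\mathbf t})$ is convex by (10). It is Borel, being the infimum over $n$ of the continuous functions $\mathbf t\mapsto\mathbf E_{Q_{\mathbf t}}Z_n/n$. A convex function of one variable is differentiable outside a countable set. By Fubini's theorem, all the partial derivatives of $\Gamma$ exist at almost every $\mathbf t$.

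At such a point, every $g\in K(Q_{\mathbf t})$ satisfies $P(h_jg)=\partial_j\Gamma(\mathbf t)$ for all $j$, and $Q_{\mathbf t}g=\Gamma(\mathbf t)$. These equations determine $g$. Now apply Theorem 1 and Lemma 3. □

## 5. The exceptional sample sizes.

Lemma 3 can be improved for suprema, and for a second class of statistics. Let $q$ be an integer, and let $c$ be a bounded symmetric Borel cost defined on samples of size at most $q$. The associated *partition statistic* is the least total cost of dividing a sample into groups of size at most $q$. It is symmetric and subadditive, and $|D_{\mathbf x}|\le2\sup|c|$, so (5) holds under every law.

**THEOREM 4.** (a) *If $Z$ is a supremum satisfying (1), there is a set $E$ with $\sum_{n\in E}1/n<\infty$ whose complement is regular.*

(b) *If in addition $\Delta_n=\mathbf E\sup_\theta(S_n(\theta)-Py(\cdot,\theta))\to0$, then the sequence of all integers is regular.*

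(c) *If $Z$ is a partition statistic, then the sequence of all integers is regular.*

PROOF. (a) The average $S_{n+1}$ is the mean of the $n+1$ averages obtained by omitting one observation. Hence $a_n=z_n/n$ decreases to $\gamma$. Also

$$\delta_n=\gamma-a_{n+b}+\frac nb(a_n-a_{n+b}).$$

It follows that

$$\sum_n\frac{\delta_n^+}n\le\sum_j(a_j-a_{j+1})\sum_{n:\ n\le j<n+b_n}\frac1{b_n}.$$

The inner sum has at most $\sqrt j+1$ terms, and each has $n>j/2$. So it is bounded in $j$, and $\sum\delta_n^+/n<\infty$. Choose positive $\varepsilon_n\to0$ with $\sum\delta_n^+/(n\varepsilon_n)<\infty$, and take $E=\{n:\delta_n>\varepsilon_n\}$.

(b) Jensen's inequality, applied to the last $b$ observations, gives

$$z_{n+b}\ge\mathbf E\sup_\theta\big[nS_n(\theta)+bPy(\cdot,\theta)\big]\ge(n+b)a_n-b\Delta_n.$$

Hence $\delta_n\le\Delta_n$.

(c) Put $N=n+b$ and $\kappa=b/N$, and take $n$ so large that $q\kappa\le1$. Start with an optimal partition of $X_1,\dots,X_N$. Dissolve each group independently with probability $q\kappa$. Give the members of each dissolved group distinct labels from $\{1,\dots,q\}$, uniformly at random. Let $T_j$ be the set of observations with label $j$.

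The observations outside $T_1$ consist of the surviving groups together with $T_2,\dots,T_q$. Therefore

$$\mathbf EZ(T_1^c)\le(1-q\kappa)z_N+\sum_{j=2}^q\mathbf EZ(T_j).$$

Given the sample, $T_j$ takes at most one member from each group, takes any given member with probability $\kappa$, and treats different groups independently. Within one group, this selection is within total variation distance $q^2\kappa^2$ of independent selection with probability $\kappa$. So $T_j$ can be coupled with an independent $\kappa$-thinning of the sample in such a way that they differ, on average, in at most $Nq^2\kappa^2\le q^2$ points.

The size of the thinning is binomial with mean $b$ and is independent of the sample. Since the increments of $Z$ are bounded,

$$\mathbf EZ(T_j)=z_b+O(\sqrt b),\qquad\mathbf EZ(T_1^c)=z_n+O(\sqrt b).$$

Using $\kappa z_N\ge b\gamma$, we find that $z_N-z_n\ge qb\gamma-(q-1)z_b-O(\sqrt b)$. Thus $\delta_n\le(q-1)r_b/b+O(b^{-1/2})\to0$. □

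REMARK. By Theorems 1, 3 and 4(c), every partition statistic obeys the central limit theorem along all integers under almost every $Q_{\mathbf t}$. The cost need not be continuous. One example is the least number of unit cubes needed to pack $n$ random axis-parallel boxes in $\mathbf R^d$ with sides in $[a,1]$, where $a>0$. Here $q=\lfloor a^{-d}\rfloor$, and the cost of a group is the number of cubes it needs. Another is the least total length of tours from a depot through $n$ random points of a bounded region, with at most $q$ stops on each tour.

## 6. Discrete approximation without differentiability.

For a partition of $\mathscr X$ into Borel cells $A_1,\dots,A_m$ of positive probability, let $\nu_n$ be the vector of cell counts of $X_1,\dots,X_n$. Zaman (1991) needed a hypothesis to reduce the first order problem to the discrete case. For fluctuations about the mean, such a reduction is always available along regular sequences.

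**THEOREM 5.** *Let $Z$ be symmetric and subadditive and satisfy (5). For every $\varepsilon>0$ there is a finite partition such that, along every regular sequence,*

$$\limsup\frac1n\mathbf E\big(Z_n-\mathbf E(Z_n\mid\nu_n)\big)^2\le\varepsilon.$$

*If $Z$ is a supremum satisfying (1), then $\mathbf E(Z_n\mid\nu_n)$ may be replaced by a convex function of $\nu_n$, depending on $n$.*

PROOF. Fix $\tau>0$, and let $\Pi$ denote conditional expectation in $L^2(P)$ given the partition. Since $K$ is compact, we can choose the partition so that $\|g-\Pi g\|\le\tau$ for all $g\in K$. With $N$ and $g_i$ as in Section 3, (9) gives

$$\frac1N\sum_{i<N}\mathbf E\|g_i-\Pi g_i\|^2\le2\tau^2+o(1).$$

Write the Hoeffding decomposition [see Efron and Stein (1981)] as $Z_N-z_N=\sum_{I\ne\emptyset}f_{|I|}(X_I)$, where the kernels $f_d$ are symmetric and degenerate. Let $\Pi_j$ be $\Pi$ acting on the $j$th argument. By orthogonality,

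$$\sum_{i<N}\mathbf E\|g_i-\Pi g_i\|^2=\sum_d\binom Nd\|f_d-\Pi_1f_d\|^2,\qquad\sum_dd\binom Nd\|f_d\|^2=Nv_{N-1}\le NL^2.$$

By symmetry, conditioning $Z_N$ on $\nu_N$ is the same as conditioning on the cells of all the observations. Hence

$$\mathbf E\big(Z_N-\mathbf E(Z_N\mid\nu_N)\big)^2=\sum_d\binom Nd\|f_d-\Pi_1\cdots\Pi_df_d\|^2.$$

The $\Pi_j$ are commuting orthogonal projections. So the last squared norm is at most $d\|f_d-\Pi_1f_d\|^2$, and also at most $\|f_d\|^2$. Use the first bound for $d\le1/\tau$ and the second for $d>1/\tau$. The sum is then at most $N(2\tau+L^2\tau+o(1))$. Take $\tau=\varepsilon/(2+L^2)$ and use (7) to return to $n$. This proves the first assertion.

Now let $Z$ be a supremum, and put $p_j=P(A_j)$. Let $\Psi(\nu)$ be the mean of $Z$ on a sample with $\nu_j$ independent points from $P(\cdot\mid A_j)$ for each $j$. Then $\mathbf E(Z_n\mid\nu_n)=\Psi(\nu_n)$. Changing $\nu_j$ by one changes $\Psi$ by at most $L/\sqrt{p_j}$.

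Suppose that $\nu'$ is fixed, and that $\nu$ is a random integer vector with $0\le\nu\le\nu'$ and mean $\lambda\nu'$. From a sample with counts $\nu'$, choose a subsample with counts $\nu$ uniformly at random. Each point is retained with probability $\lambda$, so Jensen's inequality gives

$$\mathbf E\Psi(\nu)\ge\lambda\Psi(\nu'). \tag{11}$$

For $x\in\mathbf R^m$ put $u_n(x)=n^{-1/2}(\Psi(np+\sqrt n\,x)-z_n)$, rounding the argument to the nearest nonnegative integer vector. Then $|u_n(x)-u_n(x')|\le C(|x-x'|+n^{-1/2})$. The vectors $G_n=n^{-1/2}(\nu_n-np)$ have bounded fourth moments. They converge in law to a normal vector $G$ whose support is $W=\{x:\sum x_j=0\}$. Since $\mathbf Eu_n(G_n)=0$, the values $u_n(0)$ are bounded. Thus every subsequence has a further subsequence along which $u_n$ converges locally uniformly to a Lipschitz function $u$. Along it, $u_n(G_n)-u(G_n)\to0$ in $L^2$. It suffices to show that $u$ is convex on $W$.

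Let $x,v\in W$ with $|v_j|<p_j$ for all $j$. Take $\lambda=n/(n+b)$, and obtain $\nu'$ by rounding $(n+b)(p+x/\sqrt n)$. Then

$$\nu'=np+\sqrt n(x+p)+O(1),\qquad\lambda\nu'=np+\sqrt n\,x+O(1).$$

Let $\nu$ be an unbiased random rounding of $\lambda\nu'\pm\sqrt n\,v$, with a fair random sign. For large $n$ we have $0\le\nu\le\nu'$. Also $(1-\lambda)\Psi(\nu')=\gamma\sqrt n+o(\sqrt n)$. Passing to the limit in (11) gives

$$\tfrac12\big[u(x+v)+u(x-v)\big]\ge u(x+p)-\gamma. \tag{12}$$

With $v=0$, this says that $u(x+p)-u(x)\le\gamma$ on $W$. On the other hand, regularity gives

$$\mathbf E\big[u(G+p)-u(G)\big]=\lim n^{-1/2}(z_{n+b}-z_n)=\gamma.$$

By continuity, $u(x+p)-u(x)=\gamma$ for all $x\in W$. Now (12) says that $u$ is locally midpoint convex on $W$. Since $u$ is continuous, it is convex there. □

## 7. Application to M-estimators.

We say that $y$ satisfies *Wald's conditions* if, in addition to (1):

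(i) $\Theta$ is a compact metric space.

(ii) For each $\theta$, the function $y(x,\cdot)$ is upper semicontinuous at $\theta$ for almost every $x$.

(iii) $Py(\cdot,\theta)$ has a unique maximizer $\theta_0$.

Apart from the second moments in (1), these are the classical conditions for consistency. They involve no derivatives and do not imply a uniform law of large numbers.

**THEOREM 6.** *Under Wald's conditions there is a set $E$ with $\sum_{n\in E}1/n<\infty$ such that, as $n\to\infty$ outside $E$, (4) holds with $g=y(\cdot,\theta_0)$, and*

$$\sqrt n\Big(\sup_\theta S_n(\theta)-\mathbf E\sup_\theta S_n(\theta)\Big)\to\mathscr N\big(0,\operatorname{Var}y(X_1,\theta_0)\big)\quad\text{in law}.$$

PROOF. Write $y_\theta=y(\cdot,\theta)$. We use the following consequence of Wald's covering argument, which is also contained in Theorem 3 and Lemma 4 of Zaman (1991). If (i), (ii) and $QH<\infty$ hold for the sampling law $Q$, then $\sup_\theta S_n(\theta)\to\max_\theta Qy_\theta$ almost surely. By (2), $\gamma=Py_{\theta_0}$.

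Let $g\in K$, let $h$ be a direction, and let $\theta_t$ maximize $P_{th}y_\theta$. Since $g$ is a minorant, the result just quoted gives

$$\gamma+tP(hg)\le Py_{\theta_t}+tP(hy_{\theta_t})\le\gamma+tP(hy_{\theta_t}). \tag{13}$$

The $y_\theta$ are bounded in $L^1(P)$, so $Py_{\theta_t}\to\gamma$ as $t\to0$. The map $\theta\mapsto Py_\theta$ is upper semicontinuous, so (i) and (iii) give $\theta_t\to\theta_0$. By (ii) and dominated convergence, $P(y_{\theta_t}-y_{\theta_0})^+\to0$. The means also converge, so $y_{\theta_t}\to y_{\theta_0}$ in $L^1(P)$.

Divide (13) by $t$ after subtracting $\gamma$, and let $t\to0$ from each side. We obtain $P(hg)=P(hy_{\theta_0})$ for every direction $h$. Thus $K=\{y_{\theta_0}\}$, and Theorems 1 and 4(a) apply. □

Sample sizes that differ by $o(\sqrt n)$ have the same limit laws. It is therefore natural to consider sizes that are at least $\sqrt n$ apart. In the next theorem, point masses count as normal laws.

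**THEOREM 7.** *Let $n_j$ be positive integers with $n_{j+1}\ge n_j+\sqrt{n_j}$. The following are equivalent.*

(a) *There are a law $P$ and a bounded criterion $y$ satisfying Wald's conditions such that no subsequence of $n_j^{-1/2}(Z_{n_j}-\mathbf EZ_{n_j})$ has a normal limit.*

(b) $\sum_jn_j^{-1/2}<\infty$.

PROOF. Suppose that (b) fails, and let $E$ be as in Theorem 6. For $0<a<1$, the intervals $[n_j,n_j+a\sqrt{n_j})$ are disjoint, and the sum of $1/n$ over their union diverges. So infinitely many of them contain an integer outside $E$. Letting $a\to0$, we find a subsequence and integers $n_j'\notin E$ with $n_j'-n_j=o(\sqrt{n_j})$. The normal limit along $n_j'$ then holds along this subsequence of $n_j$. Thus (a) fails.

Suppose that (b) holds. Let $J$ be the set of integers in $\bigcup_j(n_j/2,\ n_j/2+\sqrt{n_j}/4]$. Then $\sum_{l\in J}1/l<\infty$. Put

$$\alpha(k)=\sum_{l\in J,\ l>k}\frac1l,\qquad\beta(k)=k\alpha(k).$$

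The sequence $\alpha(k)$ decreases to zero, and

$$\beta(k)-\beta(k-1)=\alpha(k-1)-I\{k\in J\}\ge-1. \tag{14}$$

Let $P$ be uniform on $[0,2]$. Let $\Theta$ be the one-point compactification of the disjoint union of the cubes $[0,1]^k$, $k\ge1$, and call the added point $\theta_0$. Put $y(x,\theta_0)=0$. For $\theta\in[0,1]^k$, put

$$y(x,\theta)=\begin{cases}\alpha(k),&\text{if }x\text{ is a coordinate of }\theta,\\-1,&\text{for all other }x\in[0,1],\\0,&\text{if }x\in(1,2].\end{cases}$$

This criterion is bounded, Borel and upper semicontinuous in $\theta$. Its mean is $-1/2$ except at $\theta_0$. So Wald's conditions hold.

Let $B_n$ be the number of observations in $[0,1]$. They are almost surely distinct. If $l$ of them are coordinates of $\theta\in[0,1]^k$, then $l\le k$, and (14) gives

$$nS_n(\theta)=l\alpha(k)-(B_n-l)\le\beta(l)-(B_n-l)\le\beta(B_n).$$

Equality holds when the coordinates of $\theta$ are exactly these $B_n$ observations. Since $\beta\ge0$, it follows that $Z_n=\beta(B_n)$.

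Take $n=n_j$. The next interval of $J$ does not begin before $n/2+\sqrt n/2$. So (14) gives, uniformly for $0\le t\le1/2$,

$$\beta(\lfloor n/2+t\sqrt n\rfloor)-\beta(\lfloor n/2\rfloor)=-\min(t,1/4)\sqrt n+o(\sqrt n).$$

The variable $n^{-1/2}(B_n-n/2)$ tends in law to $\mathscr N(0,1/4)$. Its values in $[1/4,1/2]$ produce an atom in every subsequential limit law of $n^{-1/2}(Z_n-\mathbf EZ_n)$. Its values in $[0,1/4]$ show that this law is not a point mass. No such law is normal. □

Our last application needs neither compactness nor consistency. Let $X_i=(U_i,Y_i)$ with $Y_i$ real. Let $\{m_\theta\}$ be a jointly Borel family of regression functions which is convex as a set of functions and satisfies $|m_\theta|\le1$. The convex hull of any countable collection of Borel functions bounded by 1 is an example. Let $\mathrm{RSS}_n=\inf_\theta\sum_{i\le n}(Y_i-m_\theta(U_i))^2$.

**THEOREM 8.** *For every such family and every law with $\mathbf EY_1^4<\infty$, the variable $n^{-1/2}(\mathrm{RSS}_n-\mathbf E\,\mathrm{RSS}_n)$ has a normal limit, possibly degenerate, as $n\to\infty$ outside a set $E$ with $\sum_{n\in E}1/n<\infty$.*

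PROOF. For a member $m$ of the family, put $y_m=2Ym(U)-m(U)^2$. Condition (1) holds, and $\mathrm{RSS}_n=\sum_{i\le n}Y_i^2-Z_n$. By Theorems 1 and 4(a), it suffices to show that any $g,g'\in K$ are equal.

Let $h$ be a direction, let $0<t\le1$, and let $w=1\pm th$. Draw $n$ points from $wP$, and keep each point $x$ independently with probability $1/(2w(x))$. The kept points form a sample from $P$ whose size $B$ is binomial with parameters $n$ and $1/2$. Jensen's inequality, applied conditionally on the $n$ points, gives

$$\mathbf E\sup_m\sum_{i\le B}w(X_i)y_m(X_i)\ge\tfrac12\mathbf E_{wP}Z_n\ge\tfrac n2P(wg). \tag{15}$$

On the left, the $X_i$ have law $P$ and are independent of $B$. The same bound holds for $g'$.

For two members $m,m'$ with midpoint $\bar m$, we have pointwise

$$\begin{aligned}(1+th)y_m+(1-th)y_{m'}&=2y_{\bar m}-\tfrac12(m-m')^2+th(m-m')(2Y-m-m')\\&\le2y_{\bar m}+2t^2(|Y|+1)^2.\end{aligned}$$

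Add (15) for $1+th$ and $g$ to (15) for $1-th$ and $g'$. This gives

$$n\gamma+\tfrac n2\,tP\big(h(g-g')\big)\le2\mathbf Ez_B+nt^2\mathbf E(|Y_1|+1)^2.$$

Since $2\mathbf Ez_B/n\to\gamma$, we get $P(h(g-g'))\le2t\,\mathbf E(|Y_1|+1)^2$. Let $t\to0$, and then replace $h$ by $-h$. It follows that $g=g'$. □

## 8. Concluding remarks.

The centering at $\mathbf EZ_n$ cannot in general be replaced by $n\gamma$. Adding $n^{3/4}$ to $Z_n$ preserves symmetry, subadditivity, (5) and the function $\gamma$, while making the bias much larger than $\sqrt n$.

Some condition on the negative part of $y$ is also needed, although (2) requires only a bound from above. Let $P$ be uniform on $(0,1)$ and $\Theta=[0,1/2]$. Put $y(x,\theta)=\theta^{1/4}$ for $x\ge\theta$, and $y(x,\theta)=-\theta^{-3}$ for $x<\theta$. Then $y\le1$, and (i), (ii) and (iii) hold. With probability tending to one, $Z_n=n(\min_iX_i)^{1/4}$, so the fluctuations have order $n^{3/4}$.

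Because (4) is a linear expansion, it gives joint normality for finitely many statistics with unique supporting functions, along the intersection of their regular sequences. This covers the difference between the maximized log-likelihoods of two models satisfying Wald's conditions.

We have not obtained a rate of convergence. Symmetry is essential to Lemma 4, so the argument does not extend as it stands to subadditive processes that depend on the order of the observations.
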